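# The Price of Feedback: Cumulative Value Inference for Distributed Bandits with Known Protocols

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider $n$ heterogeneous agents that exchange messages over a directed network and decide, by known rules, when to sample a fixed policy. We ask how much wider a confidence interval for their cumulative value must be than if the same sample sizes had been fixed in advance. For sub-Gaussian scores, a fixed confidence level of at least 90% and a horizon between $3n^2$ and a fixed power of $n$, the worst-case factor is $\sqrt{\log n}+m^{1/4}$, up to a $\log\log n$ factor. Here $m$ is the number of agents that lie on a directed cycle. On acyclic networks, a swap-and-replay estimator is exactly unbiased and loses only logarithmic factors, without any randomization of the sampling rules. In contrast, two bits of feedback within each of $n/2$ pairs of agents can cost $n^{1/4}$. We also study three-armed linear contextual bandits with agent-specific parameters, well-conditioned designs and exploration rate $\varepsilon$. For large $n$, small $\varepsilon$ and horizon $T\ge100n^2$, the optimal error under the worst known algorithm has order $n/\sqrt{T(1+n\varepsilon)}$.

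**Key words.** Distributed contextual multi-armed bandit, cumulative value, confidence intervals, unbiased estimation, feedback, minimax lower bounds

## 1 Introduction

In a bandit experiment, earlier rewards determine which observations are collected next. Sample means are therefore biased, often by a constant fraction of their standard error. At one hospital this is a moderate distortion. When the results of $n$ different hospitals are added, the bias can grow like $n$ while the standard error grows like $\sqrt n$.

Yan and Liu [20] study this sum, the cumulative value $V=\sum_iV_i$, for a distributed ε-greedy algorithm. Their Theorem 3.3 shows that an inverse probability weighted (IPW) estimator of the optimal cumulative value is asymptotically normal, with variance equal to the sum of the local variances. The number of agents is fixed and the exploration rate has a positive limit. Other methods based on known sampling probabilities [5, 8, 12] also rely on randomization. Gaussian approximations that allow a growing number of agents [3] concern nonadaptive data.

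Without randomization, the general guarantees are much weaker. Self-normalized confidence sets [1, 9] exceed the nonadaptive standard error of a sum of $n$ means by a factor of order at least $\sqrt n$, and least squares does suffer this loss [11, Exercise 20.2]. The policy evaluation bound of Madhow et al. [14] adds standard errors rather than variances. Lin et al. [13] replace the dimension by the number of adaptively sampled coordinates, which is still $n$ here. Khamaru et al. [10] show that a square root of the dimension is unavoidable for unrestricted, centrally chosen linear designs, even when the algorithm is known. These results do not distinguish one communication network from another.

Starting from [20], we ask when the local variances still add if the protocol is known but otherwise arbitrary. Unlike [20], we evaluate a fixed policy, such as the physicians' fixed dose in their warfarin study, and we do not assume a common reward parameter. We obtain three results.

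- **One-way communication costs only logarithmic factors.** When agents choose their sampling times by known rules on an acyclic network, we construct an exactly unbiased estimator with variance $O(\log T)\,\mathbb E\sum_i1/N_i$, where $N_i$ are the sample sizes (Theorem 2.1). We also give a finite-sample confidence interval in terms of the realized $N_i$ (Theorem 3.1). Each agent needs at most $\log_2T$ replays of its own rule.

- **Feedback determines the remaining cost.** In the same model we find the worst-case inflation of every directed network, up to $\log\log n$, for a fixed confidence level and polynomial horizons $T\ge3n^2$ (Theorem 3.2). It depends on the network only through $n$ and the number of agents on cycles. On a ring, one exchange of messages costs logarithmic factors, whereas two can cost $n^{1/4}$.

- **With linear contexts, pooling can fail altogether.** We construct a known algorithm, with no communication and with well-conditioned local designs, after which every estimator has error of order at least $n/\sqrt{T(1+n\varepsilon)}$. This holds for large $n$, small $\varepsilon$ and $T\ge100n^2$, and the order is attained (Theorem 4.3).

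The lower bounds concern specially constructed protocols, not the algorithm of [20]. Constants are not optimized.

Several ingredients have precedents. Unbiased estimation after sequential stopping goes back at least to Blackwell [2]. Telescoping sums are a standard debiasing device [16], and replaying a known algorithm underlies randomization tests [15]. Robins and Ritov [17] showed that knowing a design can change what is estimable. Our lower bounds use von Neumann's observation that balanced binary sequences hide a coin's bias [19], and their $\sqrt n$ detection threshold parallels sparse functional estimation [6]. Theorem 4.3 is related in spirit to Chamberlain's identification failures for panels with feedback [4].

Section 2 introduces the model and the estimator. Section 3 constructs confidence intervals and characterizes the price of a network. Section 4 contains the lower bounds and the linear contextual model. Two technical proofs are in the Appendix.

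We write $c,C$ for positive absolute constants whose values may change, $\log$ for the natural logarithm, $a\vee b$ for $\max\{a,b\}$, and $\|X\|_k=(\mathbb E|X|^k)^{1/k}$.

## 2 Problem Setting and Algorithm

Let $\mathcal G=(\mathcal V,\mathcal E)$ be a directed graph without self-loops on $\mathcal V=\{1,\dots,n\}$. An undirected edge counts as two arcs. Agent $i$ has an infinite *tape* of i.i.d. context–action–reward records $o_{i,1},o_{i,2},\dots$. A known function turns each record into a score $z_{i,k}$ with mean $V_i$. For example, the actions may follow the target policy and the score be the reward. Alternatively, the actions may be uniformly random and the score be a rescaled IPW reward. The context space is arbitrary. The target is $V=\sum_iV_i$.

In each of $T$ rounds, an agent either *samples*, by reading its next record, or applies a default treatment whose outcome is not used. It then sends arbitrary messages to its out-neighbors, which arrive before the next round. Decisions and messages are measurable functions of the records the agent has read, the messages it has received, and a random seed independent of the tapes. Every agent samples in round 1.

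These rules form the *protocol*, and the laws of the tapes form the *instance*. An estimator may use the protocol, the seed and all observed data. The *inbox* of an agent is the list of all messages it receives, with their arrival times.

Let $N_i\in\{1,\dots,T\}$ be the number of records read by agent $i$. For $\mathcal S\subseteq\mathcal V$, put

$$V_{\mathcal S}=\sum_{i\in\mathcal S}V_i,\qquad v_{\mathcal S}=\sum_{i\in\mathcal S}\frac1{N_i},\qquad v=v_{\mathcal V}.$$

Define also

$$J_i=\lfloor\log_2N_i\rfloor,\qquad \bar z_{i,j}=2^{-j}\sum_{k\le2^j}z_{i,k},\qquad D_{i,j}=\bar z_{i,j}-\bar z_{i,j-1}.$$

---

**Algorithm 1** Swap-and-replay estimator at agent $i$

1. **Input:** the records read, the inbox, the seed, and a level $\ell\in\{0,\dots,J_i\}$.
2. Set $U\leftarrow\bar z_{i,\ell}$.
3. **For** $j=\ell+1,\dots,J_i$:
   - Exchange the two halves of $(o_{i,1},\dots,o_{i,2^j})$.
   - Rerun the agent's own rule on the exchanged records, with the same inbox and seed.
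   - If this run reads all $2^j$ records by round $T$, set $U\leftarrow U+D_{i,j}$.
4. **Output:** $U_i^\ell=U$.

---

Adding every increment would give the biased mean $\bar z_{i,J_i}$. The algorithm keeps an increment only if it would have been observed under both orderings. The exchange reverses the sign of the increment and preserves this condition.

We use the following assumptions.

**Assumption 2.1.** *The tapes are independent, and $\mathbb E\,e^{\lambda(z_{i,1}-V_i)}\le e^{\lambda^2/2}$ for all $i$ and $\lambda\in\mathbb R$.*

**Assumption 2.2.** *The nonempty set $\mathcal S$ has an ordering $i_1,\dots,i_s$ such that, for each $l$, the inbox of $i_l$ is determined by the seed and the tapes of the agents outside $\{i_l,\dots,i_s\}$.*

Assumption 2.1 covers scores in $[-1,1]$. If the $N_i$ were fixed, the sum of the sample means would have error at most $\sqrt{2v\log(2/\alpha)}$ with probability $1-\alpha$. Thus $\sqrt v$ is our benchmark.

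Assumption 2.2 holds under every protocol when $\mathcal S$ consists of agents that lie on no directed cycle. Order them so that $i$ precedes $i'$ whenever there is a path from $i$ to $i'$, and note that an inbox depends only on the seed and on tapes upstream of it.

For the analysis, let $\bar J=\lfloor\log_2T\rfloor$ and $I_{i,j}=1\{N_i\ge2^j\}$. For a given inbox and seed, $I_{i,j}$ is a function of the first $2^j$ records. Let $I'_{i,j}$ be the same function evaluated after exchanging the halves. Then

$$U_i^\ell=\bar z_{i,\ell}+\sum_{j=\ell+1}^{\bar J}I_{i,j}I'_{i,j}D_{i,j}.\tag{2.1}$$

We use (2.1) as a definition for all $0\le\ell\le\bar J$, although it is observable only for $\ell\le J_i$. Let $Z_i$ be the maximum of $2^{j/2}|\bar z_{i,j}-V_i|$ over $0\le j\le\bar J$ and of $2^{j/2}|D_{i,j}|$ over $1\le j\le\bar J$. Assumption 2.1 and a union bound give

$$\mathbb P(Z_i^2>x)\le4Te^{-x/2}.\tag{2.2}$$

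**Lemma 2.1** (Local Error). *Suppose that Assumption 2.1 holds, and run agent $i$ with a nonrandom inbox and seed. For $0\le\ell\le\bar J$, put $X_i=U_i^\ell-V_i$ and $Y_i=2^{-(J_i\vee\ell)}$. Then*

$$\mathbb EX_i=0,\qquad\mathbb EX_i^2\le120\log(2T)\,\mathbb EY_i,\qquad|X_i|\le3.5\cdot2^{-\ell/2}Z_i.$$

*Proof.* See Section 5.2. □

**Theorem 2.1.** *Under Assumptions 2.1 and 2.2, the estimators $U_i^0$, $i\in\mathcal S$, are unbiased and uncorrelated, and*

$$\mathbb E\Big(\sum_{i\in\mathcal S}U_i^0-V_{\mathcal S}\Big)^2\le240\log(2T)\,\mathbb E\sum_{i\in\mathcal S}\frac1{N_i}.$$

*Proof.* Let $\mathcal F_l$ be generated by the seed and the tapes outside $\{i_{l+1},\dots,i_s\}$. The inbox of $i_l$ is $\mathcal F_{l-1}$-measurable. Its tape is independent of $\mathcal F_{l-1}$, and $X_{i_l},Y_{i_l}$ are $\mathcal F_l$-measurable. Hence Lemma 2.1 applies conditionally on $\mathcal F_{l-1}$, and the $X_{i_l}$ are martingale differences. Take $\ell=0$, add the variances and use $2^{-J_i}\le2/N_i$. □

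The martingale in this proof is indexed by agents rather than rounds, so no regularity of the rules over time is needed. The classical unbiased estimator [2], the conditional expectation of the first score given the sample size and the sum, has no such variance bound. If a binary first score decides between $N_i=T-1$ and $N_i=T$, that estimator equals the first score.

## 3 Statistical Inference

Theorem 2.1 involves an expectation that is unknown and may be dominated by rare early stops. We now obtain intervals whose lengths depend on the observed sample sizes. For $\alpha\in(0,1)$, set

$$\Lambda=\log\frac{8nT}\alpha,\qquad L=\log\frac{4\log_2(4T)}\alpha .$$

Note that $L>2$.

### 3.1 Value Inference without Feedback

**Theorem 3.1.** *Suppose that Assumptions 2.1 and 2.2 hold. Let $\hat r=\lfloor\log_2(1/(2v_{\mathcal S}))\rfloor$ and $\hat\ell=\hat r\vee0$. Then $\hat\ell\le J_i$ for all $i\in\mathcal S$, and with probability at least $1-\alpha$,*

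$$\Big|\sum_{i\in\mathcal S}U_i^{\hat\ell}-V_{\mathcal S}\Big|\le100\,L\sqrt{\Lambda\,v_{\mathcal S}}.$$

*Proof.* The definition of $\hat r$ gives

$$\sum_{i\in\mathcal S}2^{-J_i}\le2v_{\mathcal S}\le2^{-\hat r}<4v_{\mathcal S},\tag{3.1}$$

so $\hat\ell\le J_i$. Since $s/T\le v_{\mathcal S}\le s$, the index $\hat r$ lies in a deterministic set of at most $\log_2(4T)$ integers, none exceeding $\bar J$.

Fix $r$ in this set and a sign $\sigma\in\{-1,1\}$. Define $X_i,Y_i$ as in Lemma 2.1 with $\ell=r\vee0$, and put

$$b=5\sqrt\Lambda\,2^{-\ell/2},\qquad\lambda=\frac{2^{r/2}}{44\sqrt\Lambda},\qquad\kappa=480\lambda^2\Lambda\le\frac{2^r}4,\qquad\xi_i=\lambda\min\{\sigma X_i,b\}-\kappa Y_i.$$

For $i=i_l$, write $\mathbb E'$ for expectation given $\mathcal F_{l-1}$. Lemma 2.1 and $Y_i\le2^{-\ell}$ yield

$$\mathbb E'\xi_i\le-\kappa\,\mathbb E'Y_i,\qquad\mathbb E'\xi_i^2\le\big(240\lambda^2\Lambda+2\kappa^22^{-\ell}\big)\mathbb E'Y_i\le\kappa\,\mathbb E'Y_i.$$

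We have $\xi_i\le\lambda b\le1$, and $e^x\le1+x+x^2$ for $x\le1$. Therefore $\mathbb E'e^{\xi_i}\le1$, and Markov's inequality gives $\mathbb P(\sum_i\xi_i>L)\le e^{-L}$. By a union bound, $\sum_i\xi_i\le L$ holds for all $r$ and both signs with probability at least $1-\alpha/2$.

By (2.2), with probability at least $1-\alpha/2$ we also have $Z_i^2\le2\Lambda$ for all $i$. On this event $|X_i|\le b$ for every $\ell$, so the truncation is inactive.

On the intersection of the two events, take $r=\hat r$. Then $Y_i=2^{-J_i}$, and (3.1) gives $\kappa\sum_iY_i\le1/4$. Consequently

$$\Big|\sum_iX_i\Big|\le\frac{L+1/4}\lambda\le88\,(L+1/4)\sqrt{\Lambda v_{\mathcal S}}\le100L\sqrt{\Lambda v_{\mathcal S}}.\qquad\square$$

The interval requires two sums across agents after the experiment, one for $v_{\mathcal S}$ and one for the estimate. No record has to leave its agent. The theorem also applies to some protocols on networks with cycles.

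**Corollary 3.1.** *Under Assumption 2.1, there is a $(1-\alpha)$ confidence interval for $V$ with half-length at most $100L\sqrt{k\Lambda v}$ in each of the following cases.*

*(i) The network is acyclic, and $k=1$.*

*(ii) The network is undirected with maximum degree $k-1$, and messages are sent in only one prescribed round. Here $L$ and $\Lambda$ are evaluated at $\alpha/k$.*

*(iii) The rules never allow an agent to sample again after skipping a round, and every strongly connected component has at most $k$ agents.*

*Proof.* Part (i) is Theorem 3.1 with $\mathcal S=\mathcal V$.

In (ii), partition the agents into at most $k$ independent sets. An inbox depends only on the seed and the neighbors' tapes, so each set satisfies Assumption 2.2. Add the resulting intervals and use $\sum_{\mathcal S}\sqrt{v_{\mathcal S}}\le\sqrt{kv}$.

In (iii), merge each component $\mathcal C$ into one agent with records $(o_{i,t})_{i\in\mathcal C}$, scores $k^{-1/2}\sum_{i\in\mathcal C}z_{i,t}$ and sample size $N_{\mathcal C}=\min_{i\in\mathcal C}N_i$. Given the seed and the messages from outside, the event $\{N_{\mathcal C}\ge t\}$ is a known function of the first $t-1$ merged records. This is the only property of a rule used above. The components form an acyclic network, the scores satisfy Assumption 2.1, and $\sum_{\mathcal C}1/N_{\mathcal C}\le v$. Apply Theorem 3.1 and multiply by $\sqrt k$. □

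Part (iii) includes independent sites running successive elimination on $k$ arms, by regarding the arms at a site as agents in a clique.

### 3.2 Value Inference on an Arbitrary Network

For an agent on a cycle, exchanging its records could have changed its inbox. For these agents we clip the increments instead of replaying the rule.

**Lemma 3.1.** *Under Assumption 2.1, for any protocol and any fixed set $\mathcal S$ of $m\ge1$ agents, there is an estimator of $V_{\mathcal S}$ whose error is at most $C(\sqrt{mL}+L)^{1/2}\sqrt{v_{\mathcal S}}$ with probability at least $1-\alpha$.*

*Proof.* See Section 5.3. □

Define the *price* $\Gamma(\mathcal G,T,\alpha)$ as the infimum of all $\gamma$ with the following property: every protocol on $\mathcal G$ admits an estimator $\hat V$ such that

$$\mathbb P\big(|\hat V-V|\le\gamma\sqrt v\big)\ge1-\alpha$$

on all instances satisfying Assumption 2.1.

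**Theorem 3.2.** *Let $n\ge2$, $\alpha\le1/10$ and $T\ge3n^2$. If exactly $m$ agents of $\mathcal G$ lie on directed cycles, then*

$$c\big(\sqrt{\log n}+m^{1/4}\big)\le\Gamma(\mathcal G,T,\alpha)\le CL\big(\sqrt\Lambda+m^{1/4}\big).$$

*Proof.* For the upper bound, apply Theorem 3.1 to the agents off cycles and Lemma 3.1 to the others, each at level $\alpha/2$.

For the lower bound, Theorem 4.1 below gives $c\sqrt{\log n}$ on every network. A strongly connected component of size $k\ge2$ contains $\lfloor k/2\rfloor\ge k/3$ disjoint pairs. Hence there are at least $m/3$ disjoint pairs of mutually reachable agents, and Theorem 4.2 with $t_0=1$ gives $cm^{1/4}$ once $m$ exceeds an absolute constant. For smaller $m$, the first bound suffices. □

For fixed $\alpha$ and $T$ at most a fixed power of $n$, the two sides differ by a factor $O(\log\log n)$. Thus a complete acyclic network, with messages of unlimited size, has essentially the price of isolated agents. A perfect matching of undirected edges has essentially the price of the complete undirected network.

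## 4 Lower Bounds

### 4.1 Isolated Agents

**Theorem 4.1.** *Let $n\ge2$, $t=\lceil\log_2n\rceil$ and $T\ge nt$. There is a protocol without messages under which every estimator satisfies $\mathbb P(|\hat V-V|\ge\sqrt{tv/8})>1/10$ on some instance with scores in $\{-1,1\}$.*

*Proof.* An agent stops after $t$ samples if all its scores are $1$. Otherwise it samples in every round. Under $P_0$ all scores are fair signs, so $V=0$. Under $P_i$ the scores of agent $i$ are changed to the constant $1$, so $V=1$.

Let $E_i$ be the event that only agent $i$ stops. On $E_i$ we have $v\le2/t$, so it suffices to force an error of $1/2$. Moreover,

$$P_i(E_i)=(1-2^{-t})^{n-1}\ge e^{-1},\qquad P_0(\cdot\cap E_i)=2^{-t}P_i(\cdot\cap E_i),$$

where the second identity concerns the observed data. If $P_i(E_i,\hat V\le1/2)\ge1/(3e)$ for some $i$, use that instance. Otherwise the disjointness of the $E_i$ gives

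$$P_0\Big(\bigcup_iE_i,\ \hat V>1/2\Big)\ge n2^{-t}\frac2{3e}\ge\frac1{3e}>\frac1{10}.\qquad\square$$

### 4.2 Feedback within Pairs

The next two constructions use samples that carry no information about the sign of their mean.

**Lemma 4.1** (Ties). *Let $t_0\ge1$ be an integer, $\delta=1/(2\sqrt{t_0})$ and $\zeta\in\{-1,1\}$. Observe independent signs with mean $\zeta\delta$. Let $\tau$ be the first time in $[t_0,2t_0]$ at which their sum is zero, and call this outcome a tie. If there is no such time, set $\tau=2t_0$. Every stopped sequence ending in a tie has the same probability under both values of $\zeta$, and the probability $q$ of a tie is at least $3/8$.*

*Proof.* Such a sequence has probability $2^{-\tau}(1-\delta^2)^{\tau/2}\ge\frac34\,2^{-\tau}$. For a fair random walk, the last zero up to time $2t_0$ is distributed symmetrically about $t_0$ [7, Section III.4]. A fair walk therefore has a tie with probability at least $1/2$. □

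**Theorem 4.2.** *Suppose that $\mathcal G$ contains $\nu\ge\nu_0$ disjoint pairs of mutually reachable agents, where $\nu_0$ is an absolute constant. Let $t_0\ge1$ be an integer and $T\ge3n^2t_0$. There is a deterministic protocol, in which all $N_i\ge t_0$ and each pair exchanges two bits, such that every estimator satisfies*

$$\mathbb P\big(|\hat V-V|\ge c\,\nu^{1/4}\sqrt v\big)\ge0.15$$

*on some instance with scores in $[-1,1]$.*

*Proof.* We specify the protocol, choose a random instance, and reduce estimation to testing.

*Step (i): the protocol.* Put $t_1=nt_0$ and $t_2=n^2t_0$. Each pair consists of a leader and a partner.

- The leader samples until the time $\tau$ of Lemma 4.1 and pauses. In round $t_1$ it reports whether it has a tie.
- The partner reads $t_1$ records. If a tie is reported, it continues until it has read $t_2$. A *signal* occurs if it reads a score equal to $1$. In round $t_2+n$ it reports whether a signal occurred.
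- A leader with both a tie and a signal stops permanently. Every other leader reads $t_1$ further records.

Unpaired agents read $t_1$ records. Messages are relayed along paths of length less than $n$, so everything finishes by round $t_2+2n+t_1\le T$.

*Step (ii): the instance.* Draw a fair sign $\omega$ and put $p=1/(8\sqrt\nu)$. Independently for each pair, draw a fair sign $\zeta$, and give the leader scores in $\{-1,1\}$ with mean $\zeta\delta$. If $\zeta=\omega$, mark the pair with probability $2p$. Otherwise leave it unmarked. The partner's scores are Bernoulli$(1/t_2)$ in a marked pair and zero in an unmarked pair. Unpaired agents have zero scores.

In addition to the data, reveal $\zeta$ for every leader that did not stop permanently. Let $\rho_j=1-(1-1/t_2)^{t_j}$ for $j=1,2$, so that $\rho_1\le1/n$ and $\rho_2\ge1/2$. Given $\omega$, the pairs are independent and fall into the following types.

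| Type | Probability |
|---|---|
| tie, signal | $qp\rho_2$ |
| tie, no signal, sign $\zeta$ | $\frac q2(1-2p\rho_21\{\zeta=\omega\})$ |
| no tie, no signal, sign $\zeta$ | $\frac{1-q}2(1-2p\rho_11\{\zeta=\omega\})$ |
| no tie, signal, sign $\zeta$ | $(1-q)p\rho_11\{\zeta=\omega\}$ |

Given its type, the law of a pair's data does not depend on $\omega$. For the first type this follows from Lemma 4.1. For the others, $\zeta$ is part of the type, and the partner's data are either all zero or Bernoulli data conditioned on a signal.

Since $1-\sqrt{1-x}\le x$ on $[0,1]$, the squared Hellinger distance between the two laws of one pair is at most $4p^2+2p/n$. As $n\ge2\nu$, we have $\nu(4p^2+2p/n)\le1/4$. By Lemma 5.1, every guess of $\omega$ is wrong with probability at least $1/4$.

*Step (iii): the reduction.* Let $k$ be the number of permanently stopped leaders. All of them have $\zeta=\omega$. Hence

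$$V=V^\circ+\omega\delta k+V',\qquad0\le V'\le\nu/t_2\le\delta/2,$$

where $V^\circ$ is the sum of the revealed leader means and $V'$ is the sum of the partner means. If $|\hat V-V|<\delta k/2$, then $k\ge1$ and $\hat V-V^\circ$ has sign $\omega$. Therefore

$$\mathbb P(|\hat V-V|\ge\delta k/2)\ge1/4.$$

The count $k$ is binomial with mean $\bar k\ge3\sqrt\nu/128$. Choose $\nu_0$ so that $\bar k\ge40$. Chebyshev's inequality gives $k\ge\bar k/2$ with probability at least $0.9$. On this event

$$v\le\frac k{t_0}+\frac n{t_1}\le\frac{2k}{t_0},\qquad\frac{\delta k}2\ge\sqrt{\frac{kv}{32}}\ge c\,\nu^{1/4}\sqrt v.$$

The claimed event has probability at least $0.15$ on average over instances, and hence for one of them. □

If the pairs are adjacent, this protocol communicates in only two rounds. Together with Corollary 3.1(ii), this proves the separation between one and two exchanges on a ring.

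The proof also shows that Theorem 3.1 must use the protocol. Delete the partners, and let a mark be a hidden instruction to stop at a tie. The same calculation with $\nu=n$, $\rho_1=0$ and $\rho_2=1$ forces a factor $cn^{1/4}$ for isolated agents with unknown rules. A partner on a feedback loop thus lets a known rule imitate an unknown one.

### 4.3 Linear Contextual Bandits

We now leave the model of Section 2 and allow an agent's decisions to depend on the rewards of all its arms. Feedback can then occur within a single agent.

There are three arms. Contexts $x=(1,X)^\top$ are independent across agents and rounds, with $X$ uniform on $\{-1,0,1\}$. Rewards lie in $\{-1,1\}$ and have conditional mean $x^\top\beta_{i,a}$ at agent $i$ and arm $a$. The target policy always selects arm 1, so $V_i$ is the intercept of $\beta_{i,1}$.

An algorithm is *ε-exploring* if each agent, independently in each round, pulls a uniformly random arm with probability $\varepsilon$ and otherwise follows a known rule. Exploration rounds are recorded. The algorithm is *well conditioned* if, on every instance, with probability at least $0.99$ all $n$ matrices $\sum_{t\le T}1\{a_{i,t}=1\}x_{i,t}x_{i,t}^\top$ have smallest eigenvalue at least $T/200$. A nonadaptive design with this property permits error $O(\sqrt{n/T})$.

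**Theorem 4.3.** *Let $\psi=n/\sqrt{T(1+n\varepsilon)}$.*

*(i) Every well-conditioned ε-exploring algorithm admits an estimator with $\mathbb P(|\hat V-V|\le C\psi)\ge0.9$ on all instances.*

*(ii) There are absolute constants $n_0$ and $\varepsilon_0>0$ such that the following holds for $n\ge n_0$, $0\le\varepsilon\le\varepsilon_0$ and $T\ge100n^2$. Under some well-conditioned ε-exploring algorithm without communication, every estimator satisfies $\mathbb P(|\hat V-V|\ge c\psi)\ge1/5$ on some instance.*

*Proof.* For (i), first suppose that $n\varepsilon\ge1$. The IPW estimator that multiplies the total arm-1 reward in exploration rounds by $3/(\varepsilon T)$ is unbiased and has variance at most $3n/(\varepsilon T)\le6\psi^2$.

If $n\varepsilon<1$, add the local least squares intercepts. On the well-conditioned event, each error is at most $200/T$ times the norm of the martingale $\sum_t1\{a_{i,t}=1\}x_{i,t}(y_{i,t}-x_{i,t}^\top\beta_{i,1})$. This norm has expectation at most $\sqrt{2T}$, and Markov's inequality finishes (i).

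We prove (ii) in four steps, taking $\varepsilon_0\le1/2$.

*Step (i): the algorithm.* Put $t_0=\lfloor T/48\rfloor\ge T/50$ and $\delta=1/(2\sqrt{t_0})\le1/(2n)$. In non-exploration rounds, each agent runs three stages, ignoring its exploration data.

1. Pull arm 1 whenever $X=-1$, until the stopping time of Lemma 4.1.
2. If there is a tie, pull arm 3 exactly $t_0$ times. Set $s=1$ if there is a tie and these rewards have a positive sum. Otherwise set $s=0$.
3. Pull arm 1 whenever $X=s$, until $t_0$ such pulls have been made.

In every other non-exploration round, pull arm 2.

The stages need at most $4t_0$ pulls, and each round supplies one with conditional probability at least $1/6$. By the Chernoff bound, all agents finish by round $T$ with probability at least $1-ne^{-t_0}\ge0.99$. Each has then pulled arm 1 at least $t_0$ times at both $X=-1$ and $X=s$. The smallest eigenvalue is therefore at least $t_0/3\ge T/200$.

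For the lower bound, let unfinished stages continue after $T$ without exploration, and reveal these extra data. This can only help the estimator.

*Step (ii): the instance.* Draw a fair sign $\omega$, and fix $\theta\in(0,1)$, to be chosen below. Independently at each agent, draw $u$ uniformly from $[-1/4,1/4]$ and, independently of $u$, two signs with

$$P_\omega(\zeta,\chi)=\frac{1+\omega\theta\zeta\chi}4.$$

Arm 2 has mean zero and arm 3 has mean $\chi\delta$. Arm 1 has the affine mean function $f$ with

$$f(-1)=\zeta\delta,\qquad f(0)=u,\qquad f(1)=2u-\zeta\delta.$$

Reveal $g=f(s)$ as well, and let $\mathcal D$ denote all revealed data of one agent. Write $P_0$ for the same construction with $\theta=0$. The density of the law of $\mathcal D$ under $P_\omega$ relative to $P_0$ is $1+\omega\theta R$, where $R=\mathbb E_0[\zeta\chi\mid\mathcal D]$.

*Step (iii): the information about $\omega$.* Under $P_0$, the prior and the likelihood both factor into a part involving $(\zeta,u)$ and a part involving $\chi$. Given the history, $g$ involves only $(\zeta,u)$. Hence

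$$R=\tanh(A_\zeta/2)\tanh(A_\chi/2),$$

where $A_\zeta$ and $A_\chi$ are the posterior log odds of the two signs.

Without a tie, arm 3 is pulled only during exploration. Then $A_\chi$ is a sum of log likelihood ratios over exploration rounds.

With a tie and $|g|\le1/2-\delta$, each value of $\zeta$ is compatible with exactly one admissible $u$, and the prior densities of $g$ under the two signs are equal. Stage 1 has likelihood ratio one by Lemma 4.1, and stage 3 depends only on $g$. Thus $A_\zeta$ is also a sum of log likelihood ratios over exploration rounds. The excluded event implies $|2u-\zeta\delta|>1/2-\delta$, so it has probability at most $2\delta\le1/n$.

In both sums, each term compares two laws on $\{-1,1\}$, one of which is the true law. Their means lie in $[-3/4,3/4]$ and differ by at most $2\delta$. Each term is therefore bounded by $8\delta$ in absolute value. Its mean is a Kullback–Leibler divergence up to sign, and is bounded in absolute value by the chi-square divergence, which is at most $10\delta^2$.

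Condition on the parameters, the set of $M$ exploration rounds, and the data from all other rounds. The terms are then independent, so the relevant sum has second moment at most $64M\delta^2+100M^2\delta^4$. We have $\mathbb EM=\varepsilon T$, $\mathbb EM^2\le\varepsilon T^2$ and $\delta^2T\le12.5$. Using $|\tanh x|\le\min\{1,|x|\}$, we obtain

$$\mathbb E_0R^2\le C_1(\varepsilon+1/n)$$

for an absolute constant $C_1\ge1$.

Choose $\theta=(8C_1(1+n\varepsilon))^{-1/2}$. Since $(\sqrt{1+x}-\sqrt{1-x})^2\le2x^2$ for $|x|\le1$, the squared Hellinger distance for one agent is at most $2\theta^2\mathbb E_0R^2\le1/(4n)$. By Lemma 5.1, every guess of $\omega$ is wrong with probability at least $1/4$.

*Step (iv): the reduction.* The local value $u$ equals $g$ when $s=0$, and $(g+\zeta\delta)/2$ when $s=1$. Therefore

$$V=V^\circ+\frac\delta2\sum_is_i\zeta_i,$$

where $V^\circ$ is determined by the revealed data.

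Let $\pi_\pm$ be the probability that $t_0$ independent signs with mean $\pm\delta$ have a positive sum. By the central limit theorem, $\pi_+-\pi_-\to2\Phi(1/2)-1>1/3$ as $t_0\to\infty$, where $\Phi$ is the standard normal distribution function. A tie has probability $q$ for every $(\zeta,\chi)$, and $\mathbb E_\omega[\zeta\mid\chi]=\omega\theta\chi$. Thus, for $n_0$ large enough,

$$\omega\,\mathbb E_\omega[s\zeta]=\frac{q\theta(\pi_+-\pi_-)}2\ge\frac\theta{16}.$$

Chebyshev's inequality gives

$$\mathbb P\Big(\omega\sum_is_i\zeta_i<\frac{n\theta}{32}\Big)\le\frac{1024}{n\theta^2}=8192\,C_1\Big(\varepsilon+\frac1n\Big)\le\frac1{20}$$

for suitable $n_0$ and $\varepsilon_0$. Outside this event, an error below $\delta n\theta/64$ makes the sign of $\hat V-V^\circ$ equal to $\omega$. Hence the error is at least $\delta n\theta/64\ge c\psi$ with probability at least $1/4-1/20=1/5$. This holds on average over instances, and therefore for one of them. □

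When $\varepsilon\le1/n$, the average value $V/n$ can be estimated only at the single-agent rate $T^{-1/2}$. When $\varepsilon\ge1/n$, IPW on the exploration rounds alone has the optimal order, although the linear model is correct and every local design is well conditioned. For one agent, other weightings can remove the $1/\varepsilon$ variance inflation of IPW [5]. For many heterogeneous agents, no estimator removes it under all known well-conditioned algorithms.

## 5 Appendix

### 5.1 Useful Inequalities

**Lemma 5.1.** *Let $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. If $kH^2(P,Q)\le1/4$, then every test between $P^{\otimes k}$ and $Q^{\otimes k}$ has average error probability at least $1/4$.*

*Proof.* The squared Hellinger distance is subadditive over products, and the total variation distance is at most $H$. The optimal average error is therefore $(1-\mathrm{TV})/2\ge1/4$. □

**Lemma 5.2** (Bernstein's inequality [18, Proposition 2.7.1 and Theorem 2.8.1]). *Let $\xi_1,\dots,\xi_m$ be independent and centered, with $\|\xi_i\|_k\le kh$ for all $k\ge1$. Then, for every $x>0$,*

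$$\mathbb P\Big(\Big|\sum_i\xi_i\Big|>Ch(\sqrt{mx}+x)\Big)\le2e^{-x}.$$

### 5.2 Proof of Lemma 2.1

*Proof.* We drop the index $i$. Exchanging the halves of the first $2^j$ records preserves their law, reverses the sign of $D_j$, and interchanges $I_j$ and $I'_j$. Hence

$$\mathbb E[I_jI'_jD_j]=0,\qquad\mathbb E(1-I'_j)=\mathbb P(J<j).\tag{5.1}$$

The first identity and (2.1) give $\mathbb EX=0$.

Telescoping in (2.1) yields

$$X=\bar z_{J\vee\ell}-V_i-\sum_{\ell<j\le J}(1-I'_j)D_j.$$

Thus $|X|\le ZW$, where

$$W=\sqrt Y+\sum_{j=\ell+1}^{\bar J}(1-I'_j)2^{-j/2}.$$

Since $\sum_{j\ge0}2^{-j/2}<3.42$, we have $W\le3.42\cdot2^{-\ell/2}$. This proves the pathwise bound and shows that $W^2\le12$.

For the same reason, the sum in $W$ is at most $3.42$ times its largest term. Its square is therefore at most $3.42^2\sum_{j=\ell+1}^{\bar J}(1-I'_j)2^{-j}$. By (5.1),

$$\mathbb E\sum_{j=\ell+1}^{\bar J}(1-I'_j)2^{-j}\le\mathbb E\sum_{j>J\vee\ell}2^{-j}=\mathbb EY.$$

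Minkowski's inequality gives $\mathbb EW^2\le4.42^2\,\mathbb EY\le20\,\mathbb EY$.

Finally, take $x=4\log(2T)$. By (2.2) and $Y\ge1/T$,

$$\mathbb EX^2\le x\,\mathbb EW^2+12\,\mathbb E(Z^2-x)_+\le80\log(2T)\,\mathbb EY+\frac{24}T\le120\log(2T)\,\mathbb EY.\qquad\square$$

### 5.3 Proof of Lemma 3.1

*Proof.* Fix an integer $r$, and put $h=2^{-r/2}$ and $\ell=r\vee0$. Let $\tilde D_{i,j}$ be $D_{i,j}$ clipped to $[-2^{-j}/h,\,2^{-j}/h]$. Define

$$B_i=z_{i,1}+\sum_{j=1}^{\min\{J_i,\ell\}}\tilde D_{i,j},\qquad B_i^*=z_{i,1}+\sum_{j=1}^{\ell}\tilde D_{i,j}.$$

The first quantity is observable, and

$$|B_i-B_i^*|\le\frac{2^{-J_i}}h\le\frac2{hN_i}.\tag{5.2}$$

Each $B_i^*$ depends only on tape $i$, so these variables are independent. They have means $V_i$, because every $D_{i,j}$ is symmetrically distributed.

Write

$$B_i^*-V_i=(\bar z_{i,\ell}-V_i)-\sum_{j=1}^{\ell}(D_{i,j}-\tilde D_{i,j}).$$

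The first term has $k$-norm at most $C\sqrt k\,h$. For the others, put $x_j=2^{(r-j)/2}$. The variable $D_{i,j}$ is sub-Gaussian with scale $hx_j$ and is clipped at $hx_j^2$. By the Cauchy–Schwarz inequality,

$$\|D_{i,j}-\tilde D_{i,j}\|_k\le\|D_{i,j}\|_{2k}\big(2e^{-x_j^2/2}\big)^{1/(2k)}\le C\sqrt k\,h\,x_je^{-x_j^2/(4k)}.$$

The $x_j$ form a geometric sequence, so $\sum_jx_je^{-x_j^2/(4k)}\le C\sqrt k$. Hence $\|B_i^*-V_i\|_k\le Ckh$ for all $k\ge1$.

Let $Q=\sqrt{mL}+L$. By Lemma 5.2 and (5.2), with probability at least $1-2e^{-L}$,

$$\Big|\sum_{i\in\mathcal S}B_i-V_{\mathcal S}\Big|\le ChQ+\frac{2v_{\mathcal S}}h.$$

Choose $r$ from the data so that $v_{\mathcal S}/Q\le h^2<2v_{\mathcal S}/Q$. Since $m/T\le v_{\mathcal S}\le m$, at most $\log_2(4T)$ values of $r$ can occur. A union bound over these values shows that the error is at most $C\sqrt{Qv_{\mathcal S}}$ with probability at least $1-\alpha$. □
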